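# Tight Bounds on the Value of Random Coverage in Offline-to-Online Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how $n$ offline actions should be chosen, without looking at any reward, when $T$ rounds of a $d$-dimensional linear bandit will follow. We show that coverage made uneven at random can be polynomially better than every fixed design and every i.i.d. logging policy. On one action set with $n=T$, it gives regret $\tilde O(\sqrt{dT})$, while those designs incur $\tilde\Omega(d^{3/4}\sqrt T)$. We then determine the largest possible gain over all action sets, for large budgets and up to logarithmic factors. With $\lambda$ equal to $n/T$ clipped to $[1,d]$, the gain is $(d/\lambda)^{1/4}$ for cumulative regret. For simple regret it is $\min\{\lambda^{1/2},(d/\lambda)^{1/4}\}$, which peaks at $d^{1/6}$. Without an online phase it is $O(\log d)$.

## 1 Introduction

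In an offline-to-online linear bandit, a learner receives $n$ logged actions with their rewards and then interacts with the same environment for $T$ rounds. Chandak, Tkachuk, Tan and Szepesvári [1] bound its regret through Gaussian widths determined by the offline design matrix. Their design is fixed, and uneven coverage is a defect that online exploration repairs. On the Euclidean ball, their bounds show that equal coverage is the best use of $n$ samples.

Suppose that we may choose the offline actions, but must do so before seeing any reward. *Could we ever prefer a lottery over uneven designs to the best fixed design?*

There is a good reason to expect not. The least-squares covariance $V^{-1}$ is convex in the design matrix $V$, so replacing a lottery by its average improves estimation in every direction.

However, offline data can also tell the learner *where to explore*. Precise measurements of a few random directions can reveal the value of the best action in a region without revealing that action. This information is of little use until online rounds are available to find the action. Our contributions are as follows.

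1. We construct an action set on which a random design beats all fixed and i.i.d. designs by a polynomial factor, whatever algorithm follows them.
2. We prove a Gaussian-width lower bound for every action set, every random design and every adaptive online algorithm. At $T=0$, it extends the width lower bound for deterministic designs [1, 2] to random designs, at a cost of $\log d$.
3. We determine the largest gain from randomization as a function of $n/T$, for both simple and cumulative regret (Table 1).

| Criterion | Largest gain | Peak |
|---|---|---|
| Simple regret, $T=0$ | $1$ | none |
| Simple regret | $\min\{\lambda^{1/2},(d/\lambda)^{1/4}\}$ | $d^{1/6}$, at $n=d^{1/3}T$ |
| Cumulative regret | $(d/\lambda)^{1/4}$ | $d^{1/4}$, at $n\le T$ |

*Table 1: Minimax regret with the best fixed design divided by that with the best random design, maximized over action sets. Logarithms and budget conditions are omitted.*

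Section 2 gives the setting and Section 3 the construction. Section 4 treats pure exploration and Section 5 treats cumulative regret. Related work and all proofs are in the appendix.

## 2 Problem Setting: Linear Bandits with Designed Offline Data

Let $\mathcal A$ be a compact set spanning $\mathbb R^d$, with $d\ge2$. Playing $a$, offline or online, returns $\langle a,\theta\rangle$ plus independent standard Gaussian noise. Write
$$h(\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle,\qquad \Delta_\theta(x)=h(\theta)-\langle x,\theta\rangle,\qquad \|\theta\|_{\mathcal A}=\max_{a\in\mathcal A}|\langle a,\theta\rangle|.$$
The parameter lies in $\Theta=\{\theta:\|\theta\|_{\mathcal A}\le1\}$.

**Definition 1 (Offline designs).** A *random design* is a random list of $n$ actions, drawn independently of $\theta$ and the noise. It is *fixed* if the list is deterministic, and *i.i.d.* if its entries are. Its matrix is $V_{\rm off}=\sum_{s\le n}a_sa_s^\top$, and we write $\bar V=\mathbb EV_{\rm off}$.

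The learner sees the list and its rewards. It then plays $A_1,\dots,A_T$ adaptively, and may randomize whichever type of design was used. Its expected cumulative regret is $\mathbb E\sum_t\Delta_\theta(A_t)$. In pure exploration it outputs $\hat A\in\mathcal A$ and has expected simple regret $\mathbb E\Delta_\theta(\hat A)$.

Let $\mathsf R_{\rm fix}(n,T)$ and $\mathsf S_{\rm fix}(n,T)$ be the infima, over fixed designs and algorithms, of the worst-case cumulative and simple regret on $\Theta$. Define $\mathsf R_{\rm rand}$ and $\mathsf S_{\rm rand}$ in the same way with random designs.

For $M\succ0$ and compact $K$, define the Gaussian width
$$w(K,M)=\mathbb E\max_{x\in K}\langle x,M^{-1/2}g\rangle,\qquad g\sim\mathcal N(0,I).$$
For a finite measure $\pi$, let $V(\pi)=\int aa^\top d\pi$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $C_0,C_1,C_2$ are large universal constants. Unless stated otherwise,
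$$n,T\ge C_0d^3,\qquad \lambda=\min\{d,\max\{1,n/T\}\}.$$

*Remark 1 (Relation to [1]).* Our fixed designs are those of [1], except that $V_{\rm off}$ may be singular. A random design never reads a reward, so it has none of the bias of adaptively collected data. As usual for randomized procedures, the worst-case parameter may depend on the law of the design but not on the draw.

## 3 Even and Uneven Coverage

Let $k=2^L$, $d=mk+1$ and $\beta\in(0,1]$. Index the coordinates by $0$ and by $(j,i)\in[m]\times[k]$, and call $j$ a *block*. The action set $\mathcal A_{m,k,\beta}$ consists of

- the *probes* $e_{ji}$;
- the *bundles* $e_0+\beta k^{-1/2}\sum_i s_ie_{ji}$, for $j\in[m]$ and $s\in\{\pm1\}^k$.

The best bundle of block $j$ has mean reward $\theta_0+\beta f_j$, where $f_j=k^{-1/2}\sum_i|\theta_{ji}|$. Following the screening idea of Maiti, Xu and Jamieson [2], we first estimate every $f_j$ and then explore one block.

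### 3.1 A Multilevel Design

Let $r=\lfloor n/((L+1)mk)\rfloor$. At level $0$, play every probe $r$ times, and let $Y_{ji}$ be its average reward.

At level $l\in[L]$, draw $k2^{-l}$ probes from each block, uniformly with replacement, and play each draw $2^lr$ times. For the $u$-th draw in block $j$, set $D_{jlu}=|Y|-|Y'|$. Here $Y$ averages all rewards of that draw and $Y'$ averages the first half. Any remaining offline actions are arbitrary. Define the multilevel Monte Carlo [5] estimate
$$\hat f_j=\frac1{\sqrt k}\Big(\sum_{i=1}^k|Y_{ji}|+\sum_{l=1}^L2^l\sum_{u=1}^{k2^{-l}}D_{jlu}\Big).$$
These levels cover all probes equally on average. In every realization, however, each block contains a probe that is played at least $kr$ times.

**Lemma 3.1 (Block values).** For every $\theta$,
$$\mathbb E\max_j|\hat f_j-f_j|+\mathbb E\max_{j,i}|Y_{ji}-\theta_{ji}|\lesssim(\log d)^{3/2}\sqrt{d/n}.$$

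### 3.2 Why Fixed and I.I.D. Designs Fail

Under these designs, one can name in advance many coordinates that will be lightly covered. The value of a block can be hidden in those coordinates.

**Lemma 3.2 (Hiding a block).** Let $m\ge100$ and $k\ge C_1\log^3d$, and define
$$\gamma(u)=\frac{\beta}{\log d}\sqrt{\frac{d}{u+n/k}}.$$
With any fixed or i.i.d. design on $\mathcal A_{m,k,\beta}$, every algorithm has worst-case simple regret $\gtrsim\gamma(T)$. If $\beta^2T\le n$, its worst-case cumulative regret is $\gtrsim\min\{n/k,\ T\gamma(2n/k)\}$.

## 4 Pure Exploration with Random Coverage

The online algorithm keeps a shortlist: the bundles of the block maximizing $\hat f_j$, and the probe maximizing $Y_{ji}$. It plays a G-optimal design on this shortlist and returns the action with the largest least-squares estimate.

**Theorem 4.1 (Separation for simple regret).** Let $m\ge100$, $k\ge C_1\log^3d$ and $\mathcal A=\mathcal A_{m,k,1}$. Then
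$$\mathsf S_{\rm rand}(n,T)\lesssim(\log d)^{3/2}\sqrt{\frac dn}+\frac k{\sqrt T},\qquad \mathsf S_{\rm fix}(n,T)\gtrsim\frac1{\log d}\sqrt{\frac d{T+n/k}}.$$
The lower bound also holds for i.i.d. designs.

For $m=k^2$ and $n=kT$, the two rates are $d^{1/3}/\sqrt T$ and $d^{1/2}/\sqrt T$.

### 4.1 Lower Bounds

We now limit what random designs can achieve. The lower bounds of [1, 2] use a Gaussian prior tailored to the realized design, which is not available here. A single prior tailored to $\bar V$ can be too easy: among many independent arms, the best of a random subset is nearly optimal.

We therefore iterate. If a prior is easy, the posterior mean retains most of its width, and we use the law of that posterior mean as the next prior. The trace of the covariance shrinks geometrically, so one of the first $O(\log d)$ priors must be hard.

**Theorem 4.2 (Random-design lower bound).** Let $n,T\ge0$. Suppose a random design and an algorithm have simple regret at most $\epsilon$ on $\Theta$. Let $M\succeq\bar V$ be positive definite and put $\rho=\max_{a\in\mathcal A}\|a\|_{M^{-1}}$. For every $c\in(0,1/2]$,
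$$w(\mathcal A,M)\le\lceil\log_2d\rceil\Big(\frac\epsilon c+c\rho^2(\sqrt T+2d)\Big)+\rho.$$

**Corollary 4.1.** For every $\mathcal A$, $n\ge C_0d^3$ and $0\le T\le n$,
$$\mathsf S_{\rm fix}(n,0)\lesssim\log d\cdot\max\{1,(dT/n)^{1/4}\}\cdot\mathsf S_{\rm rand}(n,T).$$

Thus the gain is $O(\log d)$ when $T\le n/d$, and in particular when $T=0$. A large $T$ also limits the gain, because the learner can then draw the random design itself.

**Lemma 4.1 (Online imitation).** For every $\mathcal A$ and $n\le dT$,
$$\mathsf S_{\rm fix}(n,T)\lesssim(\sqrt\lambda+\log T)\,\mathsf S_{\rm rand}(n,T).$$

These two limits match the construction. Below, suprema range over all action sets of dimension between $2$ and $d$.

**Theorem 4.3 (Largest gain in simple regret).** With $\Gamma=\min\{\lambda^{1/2},(d/\lambda)^{1/4}\}$,
$$\frac{\Gamma}{(\log T)^{5/2}}\lesssim\sup_{\mathcal A}\frac{\mathsf S_{\rm fix}(n,T)}{\mathsf S_{\rm rand}(n,T)}\lesssim\Gamma\log T.$$

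## 5 Regret Minimization with Random Coverage

Online imitation can be expensive under cumulative regret. When $\theta_0$ is large, every probe has a constant gap, although probes are free offline. This leads to a larger separation.

**Theorem 5.1 (Separation for cumulative regret).** Let $m\ge100$, $C_1\log^3d\le k\le2\sqrt d$ and $n\ge d^{5/4}\sqrt T$. Let $\mathcal A=\mathcal A_{m,k,\beta}$ with $\beta^2=\min\{1,n/T\}$. Then
$$\mathsf R_{\rm rand}(n,T)\lesssim(\log T)^{3/2}\Big(T\sqrt{\frac d{n+T}}+k\sqrt T\Big),\qquad \mathsf R_{\rm fix}(n,T)\gtrsim\frac T{\log d}\sqrt{\frac{dk}{n+T}}.$$
The lower bound also holds for i.i.d. designs.

Taking $k\asymp\sqrt d$ and $n=T$ gives $\tilde O(\sqrt{dT})$ against $\tilde\Omega(d^{3/4}\sqrt T)$. On this action set, a fixed design needs $\tilde\Omega(\sqrt d)$ times as many offline samples to catch up.

### 5.1 Regret Lower Bounds

For $n\ge T$, Corollary 4.1 already bounds the gain. For $n<T$, we must also account for the cost of online information.

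Given $\phi\in\mathbb R^d$, let $K_\phi=\{x\in\operatorname{conv}\mathcal A:\Delta_\phi(x)\le1\}$. Take a G-optimal design for the vectors $a/\sqrt{1+\Delta_\phi(a)}$, chosen measurably in $\phi$, and divide the weight of each $a$ by $1+\Delta_\phi(a)$. This gives a measure $\pi_\phi$ on $\mathcal A$. With $M_\phi=\bar V+TV(\pi_\phi)$, Fact E.2 and convexity give
$$\int(1+\Delta_\phi)\,d\pi_\phi=1,\qquad \|x\|^2_{M_\phi^{-1}}\le\frac dT\big(1+\Delta_\phi(x)\big)\quad\text{for }x\in\operatorname{conv}\mathcal A.\tag{1}$$

**Lemma 5.1 (Local width).** Suppose a random design and an algorithm have cumulative regret at most $T\epsilon$ on $\Theta$, where $\epsilon\ge\sqrt{d/T}$. Then $w(K_\phi,M_\phi)\le18d^{1/4}\epsilon$ whenever $\|\phi\|_{\mathcal A}\le1/(2\epsilon)$.

Algorithm 1 converts these width bounds into regret under a fixed design. It combines gap-weighted designs, as in RegretMED [4], with the Gaussian splitting of [1].

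> **Algorithm 1.** Input: $\epsilon$, and data from a fixed design with $V_{\rm off}\succeq\bar V/2$.
>
> 1. Set $J=\lceil\log_2T\rceil$, $\eta_*=C_2Jd^{1/4}\epsilon$ and $\hat\theta_0=0$. Split the offline data into $J$ independent pieces (Fact E.4).
> 2. For $\ell=0,1,\dots$, while $\eta_\ell:=2^{-\ell}\ge\eta_*$:
>    - Set $\phi=\hat\theta_\ell/\eta_\ell$ and $T_\ell=T(\eta_*/\eta_\ell)^2/8$. Play the rounding of $T_\ell\pi_\phi$ (Fact E.1).
>    - Compute $\hat\theta_{\ell+1}$ by least squares from these rounds and one unused offline piece.
> 3. In all remaining rounds, play a greedy action for the last estimate.

**Lemma 5.2.** Under the assumptions of Lemma 5.1, Algorithm 1 has regret $\lesssim d^{1/4}T\epsilon\log T$ on $\Theta$.

**Theorem 5.2 (Largest gain in cumulative regret).** If $n\ge d^{5/4}\sqrt T$, then
$$\frac{(d/\lambda)^{1/4}}{(\log T)^{5/2}}\lesssim\sup_{\mathcal A}\frac{\mathsf R_{\rm fix}(n,T)}{\mathsf R_{\rm rand}(n,T)}\lesssim(d/\lambda)^{1/4}\log T.$$
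The condition on $n$ is automatic when $n\ge T$, and the upper bound does not need it.

## 6 Conclusion

A fixed design is nearly optimal for a dataset that will be used on its own. When online learning follows, random uneven coverage can be polynomially better, and the largest exponents are $1/6$ for simple regret and $1/4$ for cumulative regret.

Our separating action set was built for this purpose, and it remains open to characterize the sets that admit a gain. We also do not know whether the logarithm at $T=0$ is necessary, or what the largest cumulative gain is when $n<d^{5/4}\sqrt T$.

# Appendix

## A Related Work

**Regret with offline data.** The works [1, 9, 10] take a fixed offline design as given. We optimize the design together with the online algorithm. To our knowledge, fixed and random designs have not been compared in this setting.

**Value estimation and adaptivity.** Maiti et al. [2] separate adaptive from fixed-design identification on a union of balls, by estimating the value of each ball first. Our block structure comes from their example.

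The closest result on randomization is due to Meisami [3]. Estimating the optimal value of a $k$-dimensional ball to accuracy $\epsilon$ takes order $k^{3/2}/\epsilon^2$ samples with a fixed design, and $k\log k/\epsilon^2$ with a multiscale random design. On the cube, randomization does not help. Our blocks are cubes with added probes. This widens the gap to $k^2$ against $k$, up to logarithms, which our tight exponents require. Lemma B.1 adapts the coordinatewise hybrid argument of [3], and the moment-matching priors come from [6, 7].

**Experimental design.** Theorem 4.2 starts from the Gaussian-prior argument of [2] and adds the iteration over priors and the online term. The role of costly but informative actions is familiar from [8, Chapter 25] and [4].

## B Proofs for Section 3

**Proof of Lemma 3.1.** Let $r_l=2^lr$ and $\psi_l(x)=\mathbb E|x+r_l^{-1/2}g|$, with $g\sim\mathcal N(0,1)$. Then
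$$\mathbb ED_{jlu}=\frac1k\sum_i\big(\psi_l(\theta_{ji})-\psi_{l-1}(\theta_{ji})\big),$$
so the levels telescope to $\mathbb E\hat f_j=k^{-1/2}\sum_i\psi_L(\theta_{ji})$. Since $|\psi_L(x)-|x||\le(kr)^{-1/2}$, the bias is at most $r^{-1/2}$.

We have $|D_{jlu}|\le|Y-Y'|$, and $Y-Y'\sim\mathcal N(0,1/r_l)$ whichever probe is drawn. Hence the centered $D_{jlu}$ are independent and sub-Gaussian with variance proxy $O(1/r_l)$. Level $l\ge1$ contributes a proxy of order
$$\frac{4^l}k\cdot k2^{-l}\cdot\frac1{r_l}=\frac1r$$
to $\hat f_j$, and level $0$ contributes the same order. The sub-Gaussian maximal inequality bounds both expectations in the lemma by $O(\sqrt{(L+1)\log(d)/r})$. Finally, $r\gtrsim n/(d\log d)$. ∎

**Lemma B.1.** Let $P_0,P_1$ be distributions on $[-1,1]$ whose first $q\ge1$ moments agree. Let $I$ be a set of coordinates. Consider an adaptive experiment of bounded length whose actions always satisfy $\sum_tA_{t,i}^2\le\nu$ for every $i\in I$.

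Under hypothesis $b\in\{0,1\}$, let $(\sqrt\nu\,\theta_i)_{i\in I}$ be i.i.d. from $P_b$. Let the other coordinates be independent of these, with a law that does not depend on $b$. Then the two transcript laws are within total variation $|I|/\sqrt{q!}$.

**Proof.** Change one coordinate $i$ at a time, and condition on all the others. Append one observation along $e_i$, scaled so that $\sum_tA_{t,i}^2=\nu$. This can only increase total variation.

The likelihood ratio of $\theta_i=x/\sqrt\nu$ to $\theta_i=0$ is now $\Lambda_x=\exp(xZ-x^2/2)$ for a statistic $Z$. Since $\Lambda_x\Lambda_y=e^{xy}\Lambda_{x+y}$, we have $\mathbb E_{\theta_i=0}\Lambda_x\Lambda_y=e^{xy}$. Therefore
$$\mathbb E_{\theta_i=0}\Big(\int\Lambda_x\,d(P_1-P_0)\Big)^2=\sum_{p>q}\frac1{p!}\Big(\int x^p\,d(P_1-P_0)\Big)^2\le\frac4{q!}.$$
By Cauchy–Schwarz, each change costs at most $1/\sqrt{q!}$ in total variation. ∎

**Proof of Lemma 3.2.**

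*Step 1 (Light coordinates).* Let $v_{ji}$ be the diagonal entry of $\bar V$ at $(j,i)$, so $\sum_{j,i}v_{ji}\le n$. At least $m/2$ blocks satisfy $\sum_iv_{ji}\le2n/m$, and we call them light. In each light block, choose a set $I_j$ of $k/2$ coordinates with $v_{ji}\le4n/(mk)$. In the other blocks, choose any $I_j$ of size $k/2$.

For a given light block, all diagonal entries of $V_{\rm off}$ on $I_j$ are at most $8n/(mk)$ with probability at least $0.99$. This is certain for a fixed design. For an i.i.d. design, each entry is a sum of independent $[0,1]$ variables. Chebyshev's inequality and a union bound then give failure probability at most $mk^2/(8n)\le0.01$.

*Step 2 (Priors).* Fix $u>0$ and set $\nu=8n/(mk)+40u/m$, so $\nu\ge16k$. Choose an even $q=O(\log d)$ with $k/\sqrt{q!}\le0.01$. Take $P_0,P_1$ from Fact E.5, so that
$$\delta:=\int|x|\,d(P_1-P_0)\gtrsim1/\log d.$$
Under the prior $Q_0$, set $\theta_0=1/2$, draw $\sqrt\nu\,\theta_{ji}\sim P_0$ independently for all $j$ and $i\in I_j$, and set the other coordinates to zero. The prior $Q_j$ instead uses $P_1$ in block $j$. All these priors are supported on $\Theta$, and every probe has gap at least $1/4$.

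By Hoeffding's inequality, all block averages $(2/k)\sum_{i\in I_j}\sqrt\nu|\theta_{ji}|$ are within $\delta/4$ of their means, except with probability $2me^{-k\delta^2/16}\le0.01$. On this event under $Q_j$, every action other than a bundle of block $j$ has gap at least
$$\beta\delta\sqrt{k/\nu}/4\gtrsim\gamma(u).$$

*Step 3 (A neglected block).* Let $U_j$ be the number of online probes in block $j$, plus $\beta^2/k$ times the number of online bundles in that block. Then $\sum_{t\le T}A_{t,ji}^2\le U_j$ for every $i$.

For simple regret, let $Z_j$ indicate that $\hat A$ is a bundle of block $j$. For cumulative regret, let $Z_j$ be the fraction of rounds spent on those bundles. Suppose that
$$\mathbb E_{Q_0}\sum_jU_j\le u.\tag{2}$$
Averaging $U_j/u+Z_j$ over light blocks gives a light $j$ with $\mathbb E_{Q_0}U_j\le4u/m$ and $\mathbb E_{Q_0}Z_j\le4/m$.

Halt the combined offline and online experiment just before the sum of squared action entries in some coordinate of $I_j$ would exceed $\nu$. By Step 1 and Markov's inequality, the event $\{\text{no halt},\ Z_j\le1/2\}$ has $Q_0$-probability at least
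$$1-0.01-0.1-8/m\ge0.81.$$
Lemma B.1, applied to the halted experiment, shows that its $Q_j$-probability is at least $0.8$. By Step 2, the expected simple regret, or regret per round, under $Q_j$ is $\gtrsim\gamma(u)$.

*Step 4 (Choice of $u$).* For simple regret, (2) always holds with $u=T$. For cumulative regret, take $u=2n/k$. Bundles contribute at most $\beta^2T/k\le n/k$ to $\sum_jU_j$. If (2) fails, the expected number of probes therefore exceeds $n/k$, and the regret under $Q_0$ is at least $n/(4k)$. ∎

## C Proofs for Section 4

**Proof of Theorem 4.1.** The best shortlisted action has gap at most twice the largest error in Lemma 3.1. The shortlist spans at most $k+2$ dimensions, so the online phase adds $O(k/\sqrt T)$ by Facts E.1–E.3. The lower bound is Lemma 3.2. ∎

The next lemma is a version in expectation of the two-point bound in [1].

**Lemma C.1.** If $n+T\ge d$, then $\mathsf S_{\rm rand}(n,T)\gtrsim\sqrt{d/(n+T)}$. Also, $\mathsf R_{\rm rand}(n,T)\ge T\,\mathsf S_{\rm rand}(n,T)$.

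**Proof.** For the second claim, output a uniformly chosen online action.

For the first, let $N=n+T$, and let $V_0$ be the expected matrix of all $N$ actions under $\theta=0$. Let $G$ be the G-optimal matrix of Fact E.2. Then $M=V_0+NG$ equals $2NV(\pi)$ for a probability measure $\pi$. Its mean $\bar a$ satisfies $\bar a\bar a^\top\preceq V(\pi)$. For independent $a,b\sim\pi$,
$$\mathbb E\|a-b\|_{M^{-1}}^2=\big(d-\|\bar a\|^2_{V(\pi)^{-1}}\big)/N\ge(d-1)/N.$$
Hence some $v$ with $\|v\|_M=1$ has reward range $s:=h(v)+h(-v)\ge\sqrt{(d-1)/N}$. Moreover, $\|v\|_{\mathcal A}\le\sqrt{d/N}\le1$.

The transcript laws satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm v/2})=v^\top V_0v/8\le1/8$. By Pinsker's inequality, $\mathbb P_{v/2}$ and $\mathbb P_{-v/2}$ are within total variation $1/2$. Their simple regrets therefore sum to
$$\tfrac12\big(s-(\mathbb E_{v/2}-\mathbb E_{-v/2})\langle\hat A,v\rangle\big)\ge s/4.\qquad∎$$

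**Lemma C.2 (Posterior means).** Suppose $\bar V\preceq I$. Let $\theta$ be a known vector plus $\xi\sim\mathcal N(0,\Sigma)$, where $\Sigma\preceq c^2I$. Let $\mu_t$ be the posterior mean of $\xi$ after the offline data and $t$ online rounds.

Given the offline actions, $\mu_0\sim\mathcal N(0,\Sigma')$ for a matrix $\Sigma'\preceq\Sigma$. Furthermore,
$$\mathbb E\operatorname{tr}\Sigma'\le c^2\operatorname{tr}\Sigma,\qquad \mathbb E\|\mu_T-\mu_0\|_2^2\le c^4\sum_{t=1}^T\mathbb E\|A_t\|_2^2.$$

**Proof.** Let $X$ have the offline actions as rows. Gaussian conditioning gives
$$\Sigma'=\Sigma X^\top(I+X\Sigma X^\top)^{-1}X\Sigma.$$
This matrix is at most both $\Sigma$ and $\Sigma V_{\rm off}\Sigma$. Thus $\mathbb E\operatorname{tr}\Sigma'\le\operatorname{tr}\Sigma^2\le c^2\operatorname{tr}\Sigma$.

The action-selection probabilities cancel in Bayes' rule, so every posterior is Gaussian with covariance $H_t\preceq c^2I$. The martingale increment $\mu_t-\mu_{t-1}$ has conditional second moment
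$$\frac{\|H_{t-1}A_t\|_2^2}{1+A_t^\top H_{t-1}A_t}\le c^4\|A_t\|_2^2.$$
Summing over $t$ completes the proof. ∎

**Proof of Theorem 4.2.** Change coordinates so that $M=I$. For $\Sigma\preceq c^2I$, draw $\theta\sim\mathcal N(0,\Sigma)$ and put $W(\Sigma)=\mathbb Eh(\theta)$.

If $\theta\notin\Theta$, every gap is at most $2\|\theta\|_{\mathcal A}\le2\|\theta\|_{\mathcal A}^2\le2\rho^2\|\theta\|_2^2$. The Bayes simple regret is therefore at most $\epsilon+2c^2\rho^2d$. It also equals $W(\Sigma)-\mathbb E\langle\hat A,\mu_T\rangle$, and Lemma C.2 gives
$$\mathbb E\langle\hat A,\mu_T\rangle\le\mathbb Eh(\mu_0)+\rho\,\mathbb E\|\mu_T-\mu_0\|_2\le\mathbb EW(\Sigma')+c^2\rho^2\sqrt T.$$
Consequently, for every deterministic $\Sigma\preceq c^2I$,
$$W(\Sigma)-\mathbb EW(\Sigma')\le\epsilon+c^2\rho^2(\sqrt T+2d).\tag{3}$$

Set $\Sigma_0=c^2I$ and $\Sigma_{j+1}=\Sigma_j'$, using an independent copy of the offline design at each step. Every $\Sigma_j$ is at most $c^2I$, so (3) applies conditionally on $\Sigma_j$.

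For $p=\lceil\log_2d\rceil$, Lemma C.2 gives $\mathbb E\operatorname{tr}\Sigma_p\le4^{-p}c^2d\le c^2$. Hence $\mathbb EW(\Sigma_p)\le c\rho$, whereas $W(\Sigma_0)=c\,w(\mathcal A,M)$. Sum (3) over the $p$ steps and divide by $c$. ∎

**Proof of Corollary 4.1.** Take any random design and algorithm with worst-case simple regret $\epsilon$, and set $M=\bar V+nG$. By Lemma C.1, $\rho\le\sqrt{d/n}\lesssim\epsilon$. Also $\rho d\le1$. Theorem 4.2 gives
$$w(\mathcal A,M)\lesssim\epsilon\log d\,\big(1/c+c\sqrt{dT/n}\big).$$
Choose $1/c=2\max\{1,(dT/n)^{1/4}\}$.

The matrix $M/4$ comes from a measure of mass $n/2$. Its rounding is a fixed design with at most $n$ actions. By Fact E.3, the greedy action for this design has simple regret at most $2w(\mathcal A,M)$. ∎

**Proof of Lemma 4.1.** Take a random design and algorithm with worst-case simple regret $\epsilon$. Let
$$B=1+2\sqrt{\log T},\qquad \kappa=\min\big\{\sqrt{T/(4n)},\ 1/(100B^2)\big\}.$$
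We ignore our own offline data and simulate this procedure on $\kappa\theta$. An exact simulation has simple regret at most $\epsilon/\kappa$ on $\theta$.

*Offline rewards.* Draw the random list, with matrix of rows $X$. Play the rounding of $\kappa^2$ times its counting measure, which takes at most $T/2$ rounds. This gives a design matrix $H\succeq\kappa^2X^\top X$ and a statistic $b\sim\mathcal N(H\theta,H)$. The vector $\kappa XH^\dagger b$ is Gaussian with mean $X\kappa\theta$ and covariance at most $I_n$. Adding independent Gaussian noise produces the required rewards.

*Online rewards.* A real reward $x$ can be converted into a reward for $\kappa\theta$ by drawing from $\mathcal N(\kappa x,1-\kappa^2)$. We show that most of these draws do not need $x$.

Let $Q$ be $\mathcal N(0,1-\kappa^2)$ conditioned on $[-B,B]$, an event of probability at least $0.95$. For $|x|,|y|\le B$, the ratio of the shifted and centered normal densities at $y$ is
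$$\exp\Big(\frac{\kappa xy-\kappa^2x^2/2}{1-\kappa^2}\Big)\ge0.98.$$
Thus, for $|x|\le B$, there is a distribution $Q_x$ with $\mathcal N(\kappa x,1-\kappa^2)=0.9Q+0.1Q_x$. For other $x$, define $Q_x$ arbitrarily.

Answer each request from $Q$ with probability $0.9$. Otherwise play the requested action, observe $x$, and answer from $Q_x$. This can be coupled to agree with the exact simulation unless some reward in that simulation has $|x|>B$, or more than $T/2$ requests are played. These events have total probability at most $2/T+e^{-0.32T}$.

The simple regret is therefore at most $\epsilon/\kappa+O(1/T)$. Since $n\le dT$, Lemma C.1 gives $1/T\lesssim\epsilon$. ∎

**Proof of Theorem 4.3.** The upper bound combines Corollary 4.1 for $n\ge T$ with Lemma 4.1 for $n\le dT$. The resulting bound is nondecreasing in the dimension.

For the lower bound, let $k$ be the largest power of two at most $\sqrt{d/\lambda}$. If $k<C_1\log^3d$ or $n<T$, it suffices that the ratio is at least one.

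Otherwise, take $m=\lfloor(d-1)/k\rfloor\ge k-1\ge100$. The dimension $mk+1$ lies in $[d/2,d]$, and $k/\sqrt T\le\sqrt{d/n}$. Theorem 4.1 gives a ratio $\gtrsim\min\{\sqrt k,\sqrt\lambda\}/(\log d)^{5/2}$. ∎

## D Proofs for Section 5

**Proof of Theorem 5.1.** Note that $\beta/\sqrt n\asymp1/\sqrt{n+T}$. Also,
$$n/k\gtrsim\sqrt{dkT}\ge T\sqrt{dk/(n+T)}.$$
The lower bound now follows from Lemma 3.2.

For the upper bound, use the multilevel design and shortlist the bundles of the block maximizing $\hat f_j$. Add the empirically best probe if $n\ge T$, and all probes if $n<T$. Let $p$ be the number of shortlisted probes. By Lemma 3.1, restricting to the shortlist costs $O(\beta T(\log d)^{3/2}\sqrt{d/n})$ in expectation.

Run phased elimination on the shortlist with accuracies $\eta=1/2,1/4,\dots$. Estimate probes by sample means, and surviving bundles by a G-optimal design in their span. There are at most $2^k$ bundles, spanning at most $k+1$ dimensions. Hence $O(H/\eta^2)$ fresh rounds, with $H=(k^2+p)\log T$, estimate all survivors within $\eta$ with probability $1-T^{-2}$.

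Discard actions estimated more than $2\eta$ below the best. The best shortlisted action survives, and actions played at accuracy $\eta$ are within $8\eta$ of it. The added regret is of order at most
$$\sum_\eta\eta\min\{T,H/\eta^2\}\lesssim\sqrt{HT}.$$
In both cases $\sqrt{pT}\lesssim T\sqrt{d/(n+T)}+k\sqrt T$, which proves the bound. ∎

**Proof of Lemma 5.1.** Change coordinates so that $M_\phi=I$, and let $c^2=1/(20\sqrt d)$. Run the procedure on $\theta=\epsilon\phi+\xi$, where $\xi\sim\mathcal N(0,c^2I)$. Put
$$\bar A=\frac1T\sum_tA_t,\qquad D=\mathbb E\Delta_\phi(\bar A).$$

*Step 1 (Leaving $\Theta$).* If $\theta\notin\Theta$, then $\|\xi\|_{\mathcal A}>1/2$, and every gap is at most $4\|\xi\|_{\mathcal A}\le32\|\xi\|_{\mathcal A}^4$. Since $\Delta_\phi\le1/\epsilon$, (1) gives $\|a\|_2^2\le2\sqrt{d/T}$ on $\mathcal A$. Therefore
$$32\,\mathbb E\|\xi\|_{\mathcal A}^4\le32\cdot\frac{4d}T\cdot3c^4d^2\le\frac{d^2}T\le\epsilon.$$
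It follows that $\mathbb E\Delta_\theta(\bar A)\le2\epsilon$.

*Step 2 (The value of information).* By (1), $\mathbb E\|\bar A\|_2^2\le d(1+D)/T$ and $\sum_t\mathbb E\|A_t\|_2^2\le d(1+D)$. Lemma C.2 and orthogonality of martingale increments give
$$\mathbb E\|\mu_T\|_2^2\le c^4d+c^4d(1+D)\le2c^4d(1+D).$$
By Cauchy–Schwarz,
$$\mathbb E\langle\bar A,\xi\rangle=\mathbb E\langle\bar A,\mu_T\rangle\le\frac{\sqrt2c^2d}{\sqrt T}(1+D)\le\epsilon(1+D).$$

*Step 3 (Its cost).* Maximizing over $K_\phi$ gives $\mathbb Eh(\theta)\ge\epsilon h(\phi)-\epsilon+c\,w(K_\phi,M_\phi)$. Thus
$$2\epsilon\ge\mathbb E\Delta_\theta(\bar A)=\mathbb Eh(\theta)-\epsilon h(\phi)+\epsilon D-\mathbb E\langle\bar A,\xi\rangle\ge c\,w(K_\phi,M_\phi)-2\epsilon.$$
The terms in $D$ cancel, and $w(K_\phi,M_\phi)\le4\epsilon/c\le18d^{1/4}\epsilon$. ∎

**Proof of Lemma 5.2.** Since $\eta_*\ge T^{-1/2}$, there are at most $J$ phases. They use at most $T/6+2d^2J\le T$ rounds. We show by induction that, except with probability $J/T^2$,
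$$\|\hat\theta_\ell\|_{\mathcal A}\le2,\qquad|\Delta_{\hat\theta_\ell}(a)-\Delta_\theta(a)|\le\eta_\ell+\tfrac12\Delta_\theta(a)\quad\text{for all }a\in\mathcal A.\tag{4}$$
This holds at $\ell=0$ because gaps are at most $2$.

Assume (4) at the start of phase $\ell$. Then $\|\phi\|_{\mathcal A}\le2/\eta_*\le1/(2\epsilon)$, so Lemma 5.1 applies. Conditionally on earlier phases, $e=\hat\theta_{\ell+1}-\theta$ is centered Gaussian with precision at least
$$\frac{\bar V}{2J}+T_\ell V(\pi_\phi)\succeq\frac{(\eta_*/\eta_\ell)^2}{8J}M_\phi.$$
By Fact E.3 and (1), with probability at least $1-T^{-2}$,
$$\max_{x\in K_\phi}|\langle x,e\rangle|\le\frac{\eta_\ell}{\eta_*}\sqrt{8J}\Big(18d^{1/4}\epsilon+2\epsilon\sqrt{\log(2T^2)}\Big)\le\frac{\eta_\ell}{12}.$$

Let $a_\phi$ be greedy for $\phi$. For every $a\in\mathcal A$, both $a_\phi$ and $a_\phi+(a-a_\phi)/(1+\Delta_\phi(a))$ lie in $K_\phi$. Using (4),
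$$|\langle a,e\rangle|\le\frac{\eta_\ell}{12}\big(1+2\Delta_\phi(a)\big)\le\frac{\eta_\ell+\Delta_\theta(a)}4.$$
Hence $\|e\|_{\mathcal A}\le3/4$ and $|h(\hat\theta_{\ell+1})-h(\theta)|\le\eta_\ell/4$. Each estimated gap is then within $\eta_\ell/2+\Delta_\theta(a)/4$ of the truth. This proves (4) at $\ell+1$.

In phase $\ell$, (4) implies $\Delta_\theta\le2\eta_\ell(1+\Delta_\phi)$. By (1) and Fact E.1, the phase costs at most $2\eta_\ell T_\ell+4d^2$. The final greedy action has gap at most $2\eta_*$. The total expected regret is $O(T\eta_*+Jd^2)$, and $d^2\le\sqrt{dT}\le T\epsilon$. ∎

**Proof of Theorem 5.2.** Suppose first that $n\ge T$. Playing the offline recommendation in every round gives $\mathsf R_{\rm fix}(n,T)\le T\,\mathsf S_{\rm fix}(n,0)$. Corollary 4.1 and Lemma C.1 then give the upper bound.

Suppose next that $n<T$. Put $\epsilon=\max\{\sqrt{d/T},\,2\mathsf R_{\rm rand}/T\}$, which is $O(\mathsf R_{\rm rand}/T)$ by Lemma C.1. Some random design and algorithm have regret at most $T\epsilon$. Rounding half of that design's mean counting measure gives a fixed design of size at most $n$ with $V_{\rm off}\succeq\bar V/2$. Lemma 5.2 now gives the upper bound.

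For the lower bound, choose $k$ and $m$ as in the proof of Theorem 4.3. The case $k<C_1\log^3d$ is again trivial. Otherwise $k\sqrt T\lesssim T\sqrt{d/(n+T)}$, and Theorem 5.1 gives a ratio $\gtrsim\sqrt k/(\log T)^{5/2}$. ∎

## E Technical Results

**Fact E.1 (Rounding).** By Carathéodory's theorem, a finite measure $\pi$ on $\mathcal A$ can be replaced by one on at most $2d^2$ points with the same mass, first moment and matrix. Rounding its weights up adds mass at most $2d^2$ and gives a design with matrix at least $V(\pi)$. We call this design the *rounding* of $\pi$.

**Fact E.2 (Kiefer–Wolfowitz [8, Theorem 21.1]).** Every compact set spanning $\mathbb R^d$ carries a finitely supported probability measure, called G-optimal, whose matrix $G$ satisfies $\|a\|^2_{G^{-1}}\le d$ on the set. In particular, $w(\mathcal A,G)\le d$.

**Fact E.3 (Gaussian-width concentration [1, Lemmas 3.3 and E.1]).** Let $e\sim\mathcal N(0,V^{-1})$ with $V\succeq\alpha M\succ0$, and let $K$ be compact. Then $\mathbb E\max_{x\in K}\langle x,e\rangle\le\alpha^{-1/2}w(K,M)$. With probability at least $1-\delta$,
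$$\max_{x\in K}|\langle x,e\rangle|\le\alpha^{-1/2}\Big(w(K,M)+\sqrt{2\log(2/\delta)}\max_{x\in K}\|x\|_{M^{-1}}\Big).$$
If $\hat a$ is greedy for $\theta+e$ and $a_*$ is optimal for $\theta$, then $\Delta_\theta(\hat a)\le\langle\hat a-a_*,e\rangle$. Hence $\hat a$ has expected simple regret at most $\alpha^{-1/2}w(\mathcal A,M)$.

**Fact E.4 (Gaussian splitting [1, Lemma F.1]).** From $b\sim\mathcal N(V\theta,V)$ with $V$ known, one can generate $J$ independent vectors, each with law $\mathcal N(V\theta/J,V/J)$.

**Fact E.5 (Moment matching [6, Lemma 1], with Bernstein's bound on polynomial approximation of $|x|$).** For every even $q\ge2$, there are distributions $P_0,P_1$ on $[-1,1]$ with the same first $q$ moments and $\int|x|\,d(P_1-P_0)\gtrsim1/q$.
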